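# The sharp gain $1+\cos\frac{\pi}{k+1}$ of $k$-step inertia of Nesterov type on smooth and regularized quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent two-step inertial algorithm of Sae-jia and Suantai pairs Nesterov's momentum with a negative second inertial coefficient. We ask what such extra terms are worth in the worst case. We study prox-grad iterations with step $1/L$ and $k$ inertial terms, on convex problems that are smooth or whose smooth part is quadratic, such as the LASSO. Explicit coefficients divide the FISTA bound by $1+\cos\frac{\pi}{k+1}$ at every iteration. For every $k$, this factor is asymptotically best possible among rules of Nesterov type, whose coefficients converge, have sum $1-\alpha/n+o(1/n)$ with $\alpha\ge0$, and satisfy two nondegeneracy conditions. For two steps the gain is $3/2$, and the optimal coefficients tend to $(4/3,-1/3)$. A rule of Nesterov type whose second coefficient has a limit below $-1/3$ fails to minimize some smooth convex function. As an application, we obtain a strongly convergent method for bilevel problems whose inner smooth part is quadratic.

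**Keywords:** two-step inertial algorithm; multi-step inertia; FISTA; worst-case rate; convex bilevel optimization

**Mathematics Subject Classification:** 47H10, 65K10, 90C25

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. A convex bilevel problem asks for
$$\min_{u\in\Lambda}\phi(u),\tag{1.1}$$
where $\phi$ is strongly convex and $\Lambda\ne\emptyset$ is the solution set of the inner problem
$$\min_{u\in\mathcal H}F(u),\qquad F=\varphi+\psi.\tag{1.2}$$
Here $\varphi$ is convex with an $L$-Lipschitz gradient, and $\psi$ is proper, convex and lower semicontinuous. The set $\Lambda$ consists of the fixed points of the prox-grad mapping $T=\operatorname{prox}_{\psi/L}(I-\nabla\varphi/L)$.

We first recall how inertia has been used to speed up the iteration of $T$. Write $d_n=u_n-u_{n-1}$, and put $t_n=0$ for $n\le0$ and $t_n=\frac12\big(1+\sqrt{1+4t_{n-1}^2}\big)$ for $n\ge1$. Following Nesterov [1] and Güler [2], Beck and Teboulle [3] introduced FISTA:
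$$v_n=u_{n-1}+\frac{t_{n-1}-1}{t_n}d_{n-1},\qquad u_n=Tv_n.$$
For $u^*\in\Lambda$ it satisfies
$$F(u_n)-F(u^*)\le\frac{L\|u_0-u^*\|^2}{2t_n^2}\le\frac{2L\|u_0-u^*\|^2}{(n+1)^2}.\tag{1.3}$$

Polyak [4] suggested that several past steps might give more acceleration. The corresponding $k$-step iteration, started from rest, is
$$v_n=u_{n-1}+\sum_{j=1}^k\theta_{n,j}d_{n-j},\qquad u_n=Tv_n\quad(n\ge1),\qquad u_n=u_0\quad(n\le0).\tag{1.4}$$
Liang, Fadili and Peyré [5] studied the convergence of multi-step forward-backward methods, and Iyiola and Shehu [6] treated a two-step proximal point method with a nonpositive second coefficient. These results do not improve (1.3).

In 2024, Sae-jia and Suantai [7] built a viscosity algorithm for (1.1) on two-step inertia, citing Polyak's suggestion. Their second coefficient is negative, and their first may exceed one. In their LASSO experiments the two coefficients are capped by Nesterov's $(n-1)/(n+2)$ and by the constant $-10^{-4}$. They prove no rate. Their choice raises the following question.

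*Does a negative second coefficient make Nesterov's momentum provably faster? How negative may it be, and what does each further term add?*

We isolate the inertia by studying (1.4), without the safeguard and averaging steps of [7]. Put
$$\kappa_k=1+\cos\frac{\pi}{k+1}.$$
If $\psi=0$ or $\varphi$ is quadratic, explicit coefficients divide (1.3) by $\kappa_k$ (Theorem 3.1). No rule of Nesterov type, in the sense of Definition 2.3, has a smaller asymptotic constant on this class (Theorems 3.3 and 3.4). The optimal constants in front of $L\|u_0-u^*\|^2/n^2$ are therefore as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $2/\kappa_k$ | 2 | $4/3$ | 1.172 | 1.106 | 1.072 | 1 |

The limit $1$ is the constant of the optimized gradient method [8] and of Güler's second method [2]. It is optimal among all first-order methods [9, 10], and OptISTA [10] attains it for general composite problems. These methods are faster than ours, but they are not of the form (1.4): they reuse the previous extrapolated point, and so depend on all earlier iterates. To our knowledge, the optimal constant for (1.4) was not known for any $k\ge2$.

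The lower bound is the harder part, and it borrows several ideas. Cycles built from roots of unity were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [11]. Their duality with Zames–Falb multipliers [12] is developed by Pasechnyuk-Vilensky and Takáč [13]. The device of adding one coordinate to start a trajectory from rest appears in [13, 14]. Our new step shows that, for every $k$, no multiplier improves on the simplest one. It combines the Wiener–Hopf factorization of a random walk with the quadrature formula behind Fejér's inequality for nonnegative cosine polynomials [15].

Section 2 contains definitions and lemmas. The main results are proved in Section 3 and applied to bilevel problems in Section 4. Section 5 concludes.

## 2. Materials and methods

Throughout, $k\ge1$ is fixed, and
$$\vartheta=\frac{\pi}{k+1},\qquad c=\cos\vartheta,\qquad \kappa=\kappa_k=1+c.$$

**Assumption 2.1.** Either $\psi=0$, or $\varphi$ is a quadratic function with Hessian $A$ satisfying $0\preceq A\preceq LI$.

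The second case includes the LASSO and, when $\varphi=0$, the proximal point method.

**Definition 2.2.** A *rule* is a real array $(\theta_{n,j})_{n\ge1,\,1\le j\le k}$ chosen independently of the problem. Its *worst-case error* is
$$W_n=\sup\frac{F(u_n)-F(u^*)}{L\|u_0-u^*\|^2},$$
where the supremum runs over all problems satisfying Assumption 2.1, all $u^*\in\Lambda$ and all $u_0\neq u^*$.

The rule *fails* if there are a starting point and a convex function $\varphi$ on a Euclidean space, with a $1$-Lipschitz gradient and a unique minimizer, such that (1.4) with $\psi=0$ and $L=1$ gives $\inf_{n\ge1}\varphi(u_n)>\min\varphi$.

**Definition 2.3.** A rule is of *Nesterov type* if it has the following properties.

- **(N1)** $\theta_{n,j}\to\theta_j$ with $\sum_j\theta_j=1$, and $\theta_{n,1}\ne-1$ for $n\ge2$.
- **(N2)** $n\big(1-\sum_j\theta_{n,j}\big)\to\alpha\in[0,\infty)$.
- **(N3)** The polynomial
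$$P(q)=\frac{1-\sum_j\theta_jq^j}{1-q}=\sum_{l=0}^{k-1}P_lq^l$$
has no zero on the unit circle.

Under (N1) we write $p=P(1)=\sum_jj\theta_j$. Note that $P_0=1$.

The condition $\theta_{n,1}\neq-1$ only says that $v_n$ depends on the newest iterate. FISTA is of Nesterov type, with $P=1$ and $\alpha=3$.

The first lemma combines two known facts, from [16] and [8] respectively.

**Lemma 2.4.** *Under Assumption 2.1 there are a self-adjoint operator $B$ with $0\preceq B\preceq LI$ and a function $E:\mathcal H\to\mathbb R$ such that $E\ge F\circ T$, $E=\min F$ on $\Lambda$, and*
$$E(v)-E(v')\le\langle B(v-Tv),Tv-Tv'\rangle\qquad(v,v'\in\mathcal H).$$

*Proof.* If $\varphi$ is quadratic, the optimality condition for the proximal step gives $(LI-A)(v-Tv)\in\partial F(Tv)$. Take $B=LI-A$ and $E=F\circ T$.

If $\psi=0$, take $B=LI$ and $E=\varphi-\|\nabla\varphi\|^2/(2L)$. The descent lemma gives $E\ge\varphi\circ T$. The last claim is a rearrangement of the standard inequality
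$$\varphi(v')\ge\varphi(v)+\langle\nabla\varphi(v),v'-v\rangle+\tfrac1{2L}\|\nabla\varphi(v)-\nabla\varphi(v')\|^2.\qquad\square$$

**Definition 2.5.** An even real sequence $(\tau_l)_{l\in\mathbb Z}$ is *admissible* if $\tau_l=0$ for $|l|\ge k$, $\tau_0-\tau_1=1$, and all Toeplitz matrices $(\tau_{i-j})$ are positive semidefinite. For such a sequence, put $P_l=\tau_l-\tau_{l+1}$ for $l\ge0$.

**Lemma 2.6.** *Let $\tau$ be admissible and let $\langle\cdot,\cdot\rangle$ be a semi-inner product. Given $z_0,\dots,z_N$, put $e_n=z_n-z_{n-1}$ for $1\le n\le N$ and $e_n=0$ for $n\le0$. Then*
$$-\sum_{n=1}^N\Big\langle\sum_{l\ge0}P_le_{n-l},z_n\Big\rangle\le\frac{\tau_0}2\|z_0\|^2.$$

*Proof.* For $n>N$, set $z_n=0$ and $e_n=z_n-z_{n-1}$. Extending the sum to all $n\ge1$ does not change it. We have
$$\sum_{l\ge0}P_lz_{i+l}=\tau_0z_i+\sum_{l\ge1}\tau_le_{i+l},\qquad \sum_{i\ge1}\langle e_i,z_i\rangle=-\tfrac12\|z_0\|^2+\tfrac12\sum_{i\ge1}\|e_i\|^2.$$
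Hence
$$\sum_{n\ge1}\Big\langle\sum_{l\ge0}P_le_{n-l},z_n\Big\rangle=-\frac{\tau_0}2\|z_0\|^2+\frac12\sum_{i,j\ge1}\tau_{i-j}\langle e_i,e_j\rangle.$$
The last sum is nonnegative. $\square$

The next sequence comes from Fejér's extremal polynomial [15].

**Lemma 2.7.** *Let $a_j=(-1)^j\sin j\vartheta$ for $1\le j\le k$, and $a_j=0$ otherwise. Put*
$$\tau_l=\gamma\sum_ja_ja_{j+l},\qquad\gamma=\frac2{(k+1)\kappa}.\tag{2.1}$$
*Then $\tau$ is admissible, $\tau_0=1/\kappa$, $P_1\le0$, and $P(q)=\sum_{l\ge0}P_lq^l$ has no zero on the unit circle.*

*Proof.* An autocorrelation sequence is positive semidefinite. We have $\sum a_j^2=(k+1)/2$, and $a_{j-1}+2ca_j+a_{j+1}=0$ for $1\le j\le k$. Thus $\tau_0=1/\kappa$ and $\tau_1=-c/\kappa$, so $\tau$ is admissible. Since $(-1)^l\tau_l\ge0$, we have $P_1\le0$.

The same recurrence gives, for $l\ge1$,
$$\tau_{l-1}+2c\tau_l+\tau_{l+1}=\gamma a_{k+1-l}a_k=-\gamma a_l\sin\vartheta.$$
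With $H(q)=\sum_{l\ge0}\tau_lq^l$ and $S(q)=\sum a_jq^j$, it follows that
$$qP=\tau_0-(1-q)H,\qquad (q^{-1}+2c+q)H=\tau_0(q^{-1}+c)-\gamma S\sin\vartheta.$$
Suppose that $|q|=1$ and $P(q)=0$. Then $q\neq1$ and $H=\tau_0/(1-q)$, so $\gamma|S|^2=2\operatorname{Re}H-\tau_0=0$. The second identity now reduces to $(1+c)(1+q)=0$. This is impossible, because $S(-1)>0$. $\square$

We also use two classical theorems.

**Lemma 2.8** (Wiener–Hopf factorization [17, XII.3 and XVIII.3]). *Let $(\xi_l)$ be a probability distribution on $\mathbb Z\setminus\{0\}$. Then*
$$1-\sum_l\xi_lq^l=C\,(1-\chi_+(q))(1-\chi_-(\bar q))\qquad(|q|=1),$$
*where $C>0$, and $\chi_\pm$ are power series with nonnegative coefficients, $\chi_\pm(0)=0$ and $\chi_\pm(1)\le1$. Moreover, $\chi_+$ is the generating function of the first positive value, if there is one, of the random walk with step distribution $\xi$.*

**Lemma 2.9** (Herglotz [18, Chapter 1]). *Let $Y$ be analytic in the unit disc with real coefficients, $Y(0)=1$ and $\operatorname{Re}Y\ge0$. Then there is a probability measure $\nu$ on $[0,\pi]$ such that*
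$$Y(q)=\int\frac{1-q^2}{1-2q\cos\omega+q^2}\,d\nu(\omega)=1+2\sum_{i\ge1}q^i\int\cos i\omega\,d\nu(\omega).$$

## 3. Results

We begin with the algorithm and its rate.

> **Algorithm 1** ($k$-step inertial algorithm)
>
> **Initialize:** Take an admissible $\tau$ and $u_0\in\mathcal H$. Set $d_n=e_n=0$ for $n\le0$.
>
> **For $n\ge1$, compute**
> $$\begin{cases}v_n=u_{n-1}+\dfrac{t_{n-1}-1}{t_n}d_{n-1}-\dfrac1{t_n}\displaystyle\sum_{l=1}^{k-1}P_le_{n-l},\\[2mm] u_n=Tv_n,\qquad d_n=u_n-u_{n-1},\\[1mm] e_n=t_nd_n-(t_{n-1}-1)d_{n-1}.\end{cases}$$

This is (1.4) with
$$\theta_{n,j}=\frac{P_{j-1}(t_{n-j}-1)-P_jt_{n-j}}{t_n}.\tag{3.1}$$

**Theorem 3.1.** *Under Assumption 2.1, Algorithm 1 satisfies*
$$F(u_n)-F(u^*)\le\frac{\tau_0L\|u_0-u^*\|^2}{2t_n^2}\qquad(n\ge1,\ u^*\in\Lambda).$$
*In particular, the choice (2.1) gives*
$$F(u_n)-F(u^*)\le\frac{2L\|u_0-u^*\|^2}{\kappa_k(n+1)^2}.$$

*Proof.* Put $g_n=v_n-u_n$, $z_n=u_n+(t_n-1)d_n-u^*$ and $E_n=E(v_n)-F(u^*)$. Then $z_0=u_0-u^*$, and for $n\ge1$,
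$$z_n-z_{n-1}=e_n,\qquad t_ng_n=-\sum_{l\ge0}P_le_{n-l}.\tag{3.2}$$
Apply Lemma 2.4 with $v=v_n$, once with $v'=v_{n-1}$ and once with $v'=u^*$. Multiply the two inequalities by $t_{n-1}^2=t_n^2-t_n$ and by $t_n$, and add. This gives
$$t_n^2E_n-t_{n-1}^2E_{n-1}\le\langle Bt_ng_n,z_n\rangle,$$
where the term in $E_0$ is absent because $t_0=0$.

Now sum over $n\le N$ and apply Lemma 2.6 to the semi-inner product $\langle B\cdot,\cdot\rangle$. We obtain $t_N^2E_N\le\frac12\tau_0\langle Bz_0,z_0\rangle$. The claims follow from $E\ge F\circ T$, $B\preceq LI$ and $t_N\ge(N+1)/2$. $\square$

We turn to lower bounds. For a sequence $x=(x_n)$, write
$$g_n[x]=\sum_{j=1}^k\theta_{n,j}(x_{n-j}-x_{n-j-1})-(x_n-x_{n-1}).$$
Along (1.4), $g_n[u]=v_n-u_n$. The following lemma turns a sequence that is compatible with convexity at late times into a trajectory started from rest.

**Lemma 3.2.** *Assume (N1). Let $(x_n)$ lie in a Euclidean space, with $x_n=0$ for $n\le0$ and $\inf_{n\ge1}\|x_n\|>0$. Suppose that, for some $s>0$ and all large $i$,*
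$$\tfrac s2\|x_j\|^2-\tfrac s2\|x_i\|^2-\langle g_i[x],x_j-x_i\rangle\ge0\qquad(j\ge0).\tag{3.3}$$
*Then the rule fails.*

*Proof.* For $\beta\in(0,1)$, define scalars by $y_n=1$ for $n\le0$ and
$$y_n=\beta\Big(y_{n-1}+\sum_j\theta_{n,j}(y_{n-j}-y_{n-j-1})\Big)\qquad(n\ge1).$$
Then $g_n[y]=\sigma y_n$ with $\sigma=1/\beta-1>0$. The coefficients are bounded, so $y_n\to0$ when $\beta$ is small. Since $\theta_{n,1}\neq-1$ for $n\ge2$, each $y_n$ with $n\ge1$ is a polynomial in $\beta$ of degree exactly $n$. Avoiding countably many values, we choose a small $\beta$ for which these $y_n$ are distinct and nonzero. Each of them is then isolated in $\{0,y_1,y_2,\dots\}$.

For $b>0$, put $u_n=(x_n,by_n)$ and
$$\psi_0(x,y)=\tfrac s2\|x\|^2+\tfrac\sigma2y^2,\qquad \ell_i(u)=\psi_0(u_i)+\langle g_i[u],u-u_i\rangle\quad(i\ge1).$$
At a point $(x,y)$ of $U=\{0,u_1,u_2,\dots\}$,
$$\psi_0-\ell_i=\Big[\tfrac s2\|x\|^2-\tfrac s2\|x_i\|^2-\langle g_i[x],x-x_i\rangle\Big]+\tfrac\sigma2(y-by_i)^2.$$
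For large $i$, the bracket is nonnegative by (3.3). For each of the finitely many other $i$, it is at least $-\|g_i[x]-sx_i\|^2/(2s)$. For these $i$ the last term is at least a positive multiple of $b^2$, unless the point is $u_i$. Thus, for large $b$, we have $\ell_i\le\psi_0$ on $U$ for all $i$.

The convex function $\psi=\max\{\psi_0,\sup_i\ell_i\}$ therefore agrees with $\psi_0$ on $U$, and $g_i[u]\in\partial\psi(u_i)$. So $(u_n)$ satisfies (1.4) with $T=\operatorname{prox}_\psi$.

Let $\varphi(u)=\min_w\{\psi(w)+\frac12\|u-w\|^2\}$ be the Moreau envelope. It is convex with a $1$-Lipschitz gradient, and $I-\nabla\varphi=\operatorname{prox}_\psi$. Its unique minimizer is $0$, with value $0$. Finally, $\psi\ge\psi_0$ gives $\varphi(u_n)\ge\frac{s}{2(1+s)}\|x_n\|^2$. $\square$

**Theorem 3.3.** *Assume (N1). If $p<1/\kappa_k$, or if $P$ has a zero in the open unit disc, then the rule fails.*

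*Proof.* Assume that the rule does not fail, and put $m(q)=(1-q)^2P(q)$. We identify $\mathbb C$ with $\mathbb R^2$. If $x_n=q^{-n}$ for $n\ge1$, then
$$g_n[x]=-(m(q)+o(1))\,x_n.\tag{3.4}$$

**Step 1. In the open disc, $m$ takes no value in $(-\infty,0]$. Moreover, $p>0$.**

Suppose that $m(q)=-s<0$ with $|q|<1$. Then $q\ne0$. Take $x_n=q^{-n}$ for $n\ge1$. By (3.4), the left side of (3.3) is at least
$$\tfrac s2|x_j-x_i|^2-o(1)|x_i||x_j-x_i|,$$
where $o(1)\to0$ as $i\to\infty$, uniformly in $j$. Also $|x_j-x_i|\ge(1-|q|)|x_i|$ for $j\ne i$. Lemma 3.2 gives a contradiction.

By the open mapping theorem, $m$ omits $0$ as well. So $P$ has no zero in the open disc, and $p\ge0$. If $p=0$, then $m$ vanishes to order at least three at $q=1$. Its argument then varies by more than $2\pi$ on a small arc about $1$ inside the disc, so $m$ takes a negative value. Hence $p>0$.

**Step 2. There is a probability distribution $\xi$ on $\mathbb Z\setminus\{0\}$ with $\sum l^2\xi_l<\infty$ such that $M(q)=1-\sum\xi_lq^l$ satisfies**
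$$\operatorname{Re}\big[m(q)\overline{M(q)}\big]\ge0\qquad(|q|=1).\tag{3.5}$$

Fix $K\ge2$, and let $q$ range over the $K$-th roots of unity other than $1$. Suppose that there are probability weights $r_q$ and $\eta>0$ with
$$\sum_qr_q\operatorname{Re}\big[m(q)\overline{(1-q^l)}\big]\le-\eta\qquad(1\le l<K).$$
Take $x_n=(\sqrt{r_q}\,q^{-n})_q$ for $n\ge1$. These are unit vectors, periodic with period $K$ and with mean zero.

By (3.4), for large $i$ we have $\langle g_i[x],x_i-x_j\rangle\ge\eta/2$ whenever $j\ge1$ and $j\not\equiv i\pmod K$. Averaging over a period gives $\langle g_i[x],x_i\rangle\ge\eta/4$. So (3.3) holds with $s=\eta/2$, contrary to our assumption.

By the minimax theorem, there is therefore a probability distribution $\xi^{K}$ on $\{l\neq0:-K/2<l\le K/2\}$ whose function $M_K$ satisfies (3.5) at all $K$-th roots of unity. Pass to a subsequence along which $\xi_l^K\to\xi_l$ for every $l$. Then $\sum\xi_l\le1$.

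Let $f\ge0$ be a trigonometric polynomial. For large $K$, the mean of $f\operatorname{Re}[m\overline{M_K}]$ over the $K$-th roots of unity equals its mean over the circle. This mean involves only a fixed finite set of the $\xi_l^K$. Hence the mean of $f\operatorname{Re}[m\overline M]$ is nonnegative. Since $M$ is continuous, (3.5) follows.

Write $q=e^{\mathrm i\omega}$. Near $\omega=0$ we have $m=-p\omega^2+O(\omega^3)$, so (3.5) gives $\operatorname{Re}M\le C|\omega||\operatorname{Im}M|$. Also $|1-M|\le1$ gives $|\operatorname{Im}M|^2\le2\operatorname{Re}M$. Consequently,
$$\operatorname{Re}M=\Big(1-\sum\xi_l\Big)+\sum\xi_l(1-\cos l\omega)=O(\omega^2).$$
Thus $\sum\xi_l=1$, and Fatou's lemma gives $\sum l^2\xi_l<\infty$.

**Step 3. A factorization of $P$.**

With $\chi_\pm$ from Lemma 2.8, define in the open disc
$$Y=m\,\frac{1-\chi_-}{1-\chi_+},\qquad G=\frac{1-\chi_+}{(1-q)(1-\chi_-)}=\sum_{j\ge0}G_jq^j.$$
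Then $P=GY/(1-q)$ and $Y(0)=G_0=1$. Both $(1-\chi_+)/(1-q)$ and $1/(1-\chi_-)$ have nonnegative coefficients, so $G_j\ge0$.

Using principal arguments, consider
$$\arg m+\arg(1-\chi_-)-\arg(1-\chi_+).$$
By Step 1, this is a bounded harmonic branch of $\arg Y$. At all but finitely many points of the circle, $m\neq0$ and $\operatorname{Re}M>0$. At those points the branch extends continuously, with value $\arg m-\arg M\in(-3\pi/2,3\pi/2)$. By (3.5), this value lies in $[-\pi/2,\pi/2]$. The maximum principle for bounded harmonic functions gives $\operatorname{Re}Y\ge0$ in the disc.

Let $\nu$ be the measure of Lemma 2.9. Letting $q\uparrow1$ in $P=GY/(1-q)$ gives, by monotone convergence,
$$p=G(1)\,\tilde p,\qquad\text{where}\quad \tilde p=\int\frac{d\nu}{1-\cos\omega}\ge\frac12,\quad G(1)\ge1.\tag{3.6}$$
In particular, $d\mu=d\nu/(1-\cos\omega)$ is a finite measure of mass $\tilde p$, and $p\ge\tilde p\ge1/2$.

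Put $\tilde\tau_i=\int\cos i\omega\,d\mu$. The Dirichlet kernels
$$D_r(\omega)=\frac{\cos r\omega-\cos(r+1)\omega}{1-\cos\omega}\qquad(r\in\mathbb Z)$$
satisfy $D_r=1+2\sum_{j=1}^r\cos j\omega$ for $r\ge0$, and $D_{-1-r}=-D_r$. So the $r$-th coefficient of $Y/(1-q)$ is $\int D_r\,d\nu=\tilde\tau_r-\tilde\tau_{r+1}$. The tail sums $\tau_i=\sum_{r\ge i}P_r$ therefore satisfy
$$\tau_i=\sum_{j\ge0}G_j\,\tilde\tau_{\max(i-j,0)}\qquad(i\ge0).\tag{3.7}$$

From now on suppose, for a contradiction, that $\kappa p<1$. Then $k\ge2$, since $p=\kappa=1$ when $k=1$.

**Step 4. We have**
$$|\tau_{i-1}+2c\tau_i+\tau_{i+1}|<\kappa p\qquad(1\le i\le k).\tag{3.8}$$

For $k=2$, the two expressions are $2p-1$ and $p-1$, and (3.8) follows from $1/2\le p<2/3$.

For $k\ge3$, separate the term $j=0$ in (3.7) and use $|\tilde\tau_i|\le\tilde p$ in the others. This bounds the left side of (3.8) by
$$2\int|c+\cos\omega|\,d\mu+2\kappa(p-\tilde p).$$
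Now $|c+\cos\omega|\le(c+\cos\omega)+2(1-c)$, and $\int(c+\cos\omega)\,d\mu=\kappa\tilde p-1$. The bound is therefore at most
$$2(\kappa p-1)+4(1-c)\tilde p<4(1-c)p.$$
Since $c\ge\cos(\pi/4)>3/5$, this is less than $\kappa p$.

**Step 5. A quadrature formula contradicts (3.5).**

For $q=e^{\mathrm i\omega}$, put $w_l=2\operatorname{Re}[m\,\overline{(1-q^l)}]/|1-q|^4$. Expanding $(1-q^l)/(1-q)$ gives
$$w_l=\sum_{i=0}^{l-1}V_i\quad(l>0),\qquad w_l=-\sum_{i=l}^{-1}V_i\quad(l<0),\qquad V_i=\sum_rP_rD_{r-i}.$$
Thus $w_l$ is a trigonometric polynomial with $|w_l|\le Cl^2$. By Step 2, $\sum\xi_lw_l$ converges uniformly and is nonnegative everywhere, including at $\omega=0$.

Let $h=k+1$ and $\omega_j=\pi+(2j+1)\vartheta$ for $0\le j\le k$. Define
$$\mathcal L(f)=\frac1h\sum_{j=0}^k(c+\cos\omega_j)f(\omega_j).$$
The weights are nonnegative, so
$$\sum_l\xi_l\,\mathcal L(w_l)\ge0.\tag{3.9}$$

The mean of $\cos r\omega$ over the nodes vanishes for $0<|r|\le k$. Hence $\mathcal L(D_0)=c$, and $\mathcal L(D_r)=\kappa$ for $1\le r\le k-1$. Together with $D_{-1-r}=-D_r$, this shows that $J_i=\mathcal L(V_i)$ satisfies
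$$J_0=\kappa p-1,\qquad J_i=\tau_{i-1}+2c\tau_i+\tau_{i+1}-\kappa p\quad(1\le i\le k).$$
By (3.8) and $3/4\le\kappa p<1$,
$$-2\kappa p<J_i<0\qquad(0\le i\le k).\tag{3.10}$$
At each node other than $0$ modulo $2\pi$, we have $D_{r+h}=(-1)^kD_r$. The point $0$ is a node exactly when $k$ is even, and there $D_{r+h}=D_r+2h$.

**Case 1: $k$ is even.** Then $J_{i+h}=J_i-2\kappa p$. By (3.10), $J_i<0$ for all $i\ge0$ and $J_i>0$ for all $i<0$. So $\mathcal L(w_l)<0$ for every $l\ne0$, contradicting (3.9).

**Case 2: $k$ is odd.** Then $J_{i+h}=-J_i$, so $\mathcal L(w_l)$ is $2h$-periodic in $l$. By (3.10), it decreases strictly from $0$ for $0\le l\le h$, and increases strictly back to $0$ for $h\le l\le2h$.

Therefore (3.9) forces $\xi$ to be supported on $2h\mathbb Z$. The coefficient of $q$ in $\chi_+$ then vanishes, so $G_1\ge1$ and $G(1)\ge2$. Now (3.6) gives $p\ge1$, contradicting $\kappa p<1$.

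Hence $p\ge1/\kappa$. Together with Step 1, this proves the theorem. $\square$

It remains to show that $p$ controls the worst-case constant, whatever the damping $\alpha$. We pass to the differential equation of Su, Boyd and Candès [19], in which $p$ plays the role of a mass.

**Theorem 3.4.** *Every rule of Nesterov type satisfies*
$$\liminf_{n\to\infty}n^2W_n\ge2\max\{p,1/\kappa_k\}.$$
*Algorithm 1 with the choice (2.1) is of Nesterov type and satisfies $n^2W_n\to2/\kappa_k$.*

*Proof.* If the rule fails, then $n^2W_n\to\infty$. Otherwise, Theorem 3.3 and (N3) show that $p\ge1/\kappa$ and that $P$ has no zero in the closed disc. Put $a=\alpha/p\ge0$.

Run (1.4) on $\mathbb R$ from $u_0=1$, with $T=\operatorname{prox}_\psi$ and $\psi(u)=p\varepsilon^2|u|$. Then $v_n-u_n=p\varepsilon^2s_n$, where $|s_n|\le1$ and $s_n=\operatorname{sign}u_n$ when $u_n\neq0$. Below, constants and null sequences are independent of $\varepsilon$.

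**Step 1. Uniform estimates.**

With $\delta_n=d_n-d_{n-1}$, the iteration reads
$$\delta_n+\sum_{l=1}^{k-1}\Big(\sum_{j>l}\theta_{n,j}\Big)\delta_{n-l}=-\Big(1-\sum_j\theta_{n,j}\Big)d_{n-1}-p\varepsilon^2s_n.\tag{3.11}$$
Put $\Delta_n=\varepsilon^2+\max_{1\le i\le n}|d_i|/i$ and $\Delta_0=\varepsilon^2$. By (N2), the right side of (3.11) is $O(\Delta_{n-1})$.

The coefficients on the left tend to $P_l$. Since $P$ has no zero in the closed disc, there is a norm in which the companion matrices are uniform contractions for all large $n$. Hence $|\delta_n|\le C\Delta_{n-1}$.

Let $y_n=p^{-1}\sum_lP_ld_{n-l}$. Then $|y_n-d_n|\le C\Delta_{n-1}$, and (3.11) becomes
$$y_n=\Big(1-\frac an\Big)y_{n-1}-\varepsilon^2s_n+o(1)\Delta_{n-1}.\tag{3.12}$$
Since $|1-a/n|\le1$ for large $n$, summation gives $|d_n|/n\le\varepsilon^2+o(1)\Delta_{n-1}$. By induction, $\Delta_n\le C\varepsilon^2$ for all $n$.

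**Step 2. The limit trajectory.**

Interpolate $u_n$ and $y_n/\varepsilon$ linearly at the times $t=\varepsilon n$. By Step 1, the interpolants are uniformly Lipschitz on bounded intervals. Let $x$ be any locally uniform limit point of the first as $\varepsilon\to0$. By (3.12), it is continuously differentiable, with $x(0)=1$ and $|\dot x(t)|\le Ct$, and
$$\ddot x+\frac at\dot x+\operatorname{sign}x=0\qquad\text{wherever }t>0\text{ and }x\ne0.\tag{3.13}$$
Thus $x=1-t^2/(2+2a)$ up to the time $t'=\sqrt{2+2a}$. We claim that there is a time $t''>0$, depending only on $a$, such that $x$ is uniquely determined on $[0,t'']$ and
$$(t'')^2|x(t'')|\ge2.\tag{3.14}$$

If $a\ge3$, take $t''=\sqrt{1+a}$, for which the left side is $(1+a)/2$.

Let $a<3$. After $t'$, the function $x$ is negative and solves $\ddot x+a\dot x/t=1$ until it returns to zero. It must return, since solutions of this equation tend to $+\infty$. Put
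$$z=x+\tfrac t2\dot x=\frac{(t^2x)'}{2t}.$$
Then $z(t')<0$, and $z$ has a first zero $t''>t'$ before that return.

By (3.13), the function $\mathcal E=\frac14t^2|x|+\frac12z^2$ satisfies $\dot{\mathcal E}=\frac{3-a}2z\dot x$ on $(0,t'')\setminus\{t'\}$. Therefore
$$\tfrac14(t'')^2|x(t'')|=\tfrac12+\tfrac{3-a}4\Big(x(t'')^2-1+\int_0^{t''}t\dot x^2\,dt\Big)\ge\tfrac12,$$
because $\int_0^{t'}t\dot x^2\,dt=1$. This proves (3.14).

**Step 3. Conclusion.**

For the horizon $n$, choose $\varepsilon=t''/n$. Then $n^2\psi(u_n)\to p(t'')^2|x(t'')|\ge2p$. This proves the lower bound. The Moreau envelope of $\psi$ produces the same iterates and differs from $\psi$ by $O(\varepsilon^4)$, so the bound also holds on smooth problems alone.

Finally, consider the rule (3.1). Since $t_n-t_{n-1}\to1/2$, we have $\theta_{n,j}\to P_{j-1}-P_j$ and
$$1-\sum_j\theta_{n,j}=\frac1{t_n}\sum_lP_l(t_{n-l}-t_{n-l-1}+1)\sim\frac{3\tau_0}n.$$
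So the polynomial in (N3) is $\sum P_lq^l$, with $p=\tau_0$, and (N2) holds with $\alpha=3\tau_0$. For the choice (2.1), Lemma 2.7 gives (N3), and also $\theta_{n,1}\ge0$ for $n\ge2$. Theorem 3.1 supplies the matching upper bound. $\square$

We can now answer the question about the second coefficient.

**Corollary 3.5.** *Let $k=2$, and consider rules with $\theta_{n,2}\to\zeta$.*

*(1) If $\zeta<-1/3$, every such rule satisfying (N1) fails.*

*(2) If $-1/3\le\zeta<1$, the least value of $\liminf n^2W_n$ among such rules of Nesterov type is $2(1+\zeta)$. It is attained by*
$$\theta_{n,1}=\frac{(1-\zeta)t_{n-1}-1}{t_n},\qquad\theta_{n,2}=\zeta\,\frac{t_{n-2}-1}{t_n}.$$

*Proof.* Here $P(q)=1+\zeta q$, $p=1+\zeta$ and $\kappa=3/2$. Part (1) is Theorem 3.3.

The sequence $\tau_0=1+\zeta$, $\tau_{\pm1}=\zeta$ is admissible when $1+\zeta\ge2|\zeta|$, that is, for $-1/3\le\zeta\le1$. The displayed rule is (3.1) for this sequence. For $\zeta<1$ it satisfies (N3), and $\theta_{n,1}>-1$ for $n\ge2$. Part (2) now follows from Theorems 3.1 and 3.4. $\square$

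Thus the negative sign chosen in [7] is the useful one. The gain requires the first coefficient to exceed one, and it is largest at the limit $(4/3,-1/3)$.

## 4. Application to bilevel problems

The classifiers in [7] are trained by solving (1.1) and (1.2) with
$$\varphi(u)=\|\mathbf Hu-\mathbf T\|_2^2,\qquad\psi(u)=\lambda\|u\|_1,\qquad\phi(u)=\tfrac12\|u\|_2^2,$$
where $\mathbf H$ is the hidden-layer matrix and $\mathbf T$ the target. The smooth part is quadratic, and we may take $L=2\|\mathbf H\|^2$. To select the outer solution we add a vanishing multiple of $\phi$, as Merchav, Sabach and Teboulle [20] do for FISTA.

> **Algorithm 2** ($k$-step inertial bilevel algorithm)
>
> **Input:** $\epsilon>0$, $0<r<2$ and $\epsilon_n=\epsilon n^{-r}$.
>
> Run Algorithm 1 with the choice (2.1), replacing $u_n=Tv_n$ by
> $$u_n=\operatorname{prox}_{(\psi+\epsilon_n\phi)/L}\big(v_n-\nabla\varphi(v_n)/L\big).$$

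For the model above, this is a soft-thresholding step followed by division by $1+\epsilon_n/L$.

**Theorem 4.1.** *Let $\varphi$ be quadratic as in Assumption 2.1, and let $\phi:\mathcal H\to\mathbb R$ be continuous and strongly convex. Let $u^*$ solve (1.1), and put*
$$C_0=\frac{L\|u_0-u^*\|^2}{2\kappa_k},\qquad S_N=\sum_{n\le N}t_n\epsilon_n.$$
*Then Algorithm 2 converges strongly to $u^*$, and*
$$\min_{1\le n\le N}\phi(u_n)-\phi(u^*)\le\frac{C_0}{S_N},\qquad F(u_N)-F(u^*)\le\frac{C_0+(\phi(u^*)-\min\phi)S_N}{t_N^2}.$$

*Proof.* Write $F_n=F(u_n)-F(u^*)\ge0$ and $\phi_n=\phi(u_n)-\phi(u^*)$. With $B=LI-A$ and $g_n=v_n-u_n$, we have $Bg_n\in\partial(F+\epsilon_n\phi)(u_n)$. As in Theorem 3.1,
$$t_n^2(F_n+\epsilon_n\phi_n)-t_{n-1}^2(F_{n-1}+\epsilon_n\phi_{n-1})\le\langle Bt_ng_n,z_n\rangle.$$
The identities (3.2) still hold, so Lemma 2.6 gives
$$t_N^2F_N+t_N^2\epsilon_N\phi_N+\sum_{n<N}t_n^2(\epsilon_n-\epsilon_{n+1})\phi_n\le C_0.\tag{4.1}$$
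The coefficients of $\phi_1,\dots,\phi_N$ are positive and sum to $S_N$. Both estimates follow.

Since $S_N\asymp t_N^2\epsilon_N\asymp N^{2-r}$, we get $F_N\to0$. Next, $\liminf\phi_n\ge0$, an observation also used by Shehu [21]. Indeed, a subsequence with $\phi_n\le-\delta<0$ would be bounded, and its weak cluster points would lie in $\Lambda$ with $\phi<\phi(u^*)$.

The negative parts of the $\phi_n$ therefore tend to zero. Now (4.1) gives $t_N^2\epsilon_N\phi_N\le C_0+o(S_N)$, and so $\phi_N\to0$. Hence $(u_n)$ is bounded, and its only weak cluster point is $u^*$.

Let $\sigma$ be the modulus of strong convexity of $\phi$, and let $g^*\in\partial\phi(u^*)$. Then
$$\tfrac\sigma2\|u_n-u^*\|^2\le\phi_n-\langle g^*,u_n-u^*\rangle\to0.\qquad\square$$

Compared with the case $k=1$, the outer estimate is divided by $\kappa_k$, with no additional gradient or proximal evaluations.

## 5. Conclusions

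On convex problems that are smooth or have a quadratic smooth part, the best $k$-step rule of Nesterov type improves the asymptotic worst-case constant of FISTA by exactly $1+\cos\frac{\pi}{k+1}$. For two steps the gain is $3/2$, and it is reached at the edge of convergence, where the second coefficient tends to $-1/3$.

Our upper bounds do not cover a nonquadratic $\varphi$ combined with a nonzero $\psi$. Our lower bounds concern the step $1/L$ and the rules specified in Theorems 3.3 and 3.4. They do not cover adaptive or persistently oscillating coefficients, and we do not claim that they are attained when $\psi$ is an $\ell_1$-norm.
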